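# Two Interleaved Plans, Sound Bounds, and the Limits of Probabilistic Plan Recognition

Claude

*Autonomous unpublished manuscript*

**Abstract**

An observer who knows an agent's plan library can infer the agent's goals by Bayes' rule, but the hypotheses to be weighed multiply when plans are interleaved. Known intractability results concern worst-case observations. They leave open whether an approximate or anytime algorithm could be fast on the behaviour that the agent actually produces. This paper studies that question for non-recursive libraries with plans of polynomial length. We prove that estimating goal probabilities for two totally ordered plans over two actions is as hard as estimating them for any number of partially ordered plans. Both tasks take polynomial time if and only if every map given by Boolean formulas can be inverted in polynomial time on random inputs. If one-way functions exist in NC¹, two interleaved plans can therefore determine the goal while hiding it from every efficient observer. Under the same assumption, sound bounds are harder to obtain than estimates. For totally ordered libraries of a fixed depth, with at most two goals pursued on average, any fixed accuracy is attainable in polynomial time, yet no polynomial-time algorithm can guarantee informative bounds on typical observations.

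## 1 Introduction

An agent that assists or opposes another must often act before it is told what the other wants. Plan recognition supplies the missing information from observed actions. In the weighted model counting approach, a plan library defines a probability distribution over behaviours, and the probability of a goal is obtained by summing over the hypotheses that explain the observations [Geib *et al.*, 2008; Geib and Goldman, 2009]. The approach handles interleaved plans, at the price of a very large hypothesis space.

Kabanza *et al.* [2013] proposed to control this space by giving up exact probabilities. Their algorithm, DOPLAR, expands the heaviest hypotheses first and maintains lower and upper bounds on each goal probability. It stops when the bounds are close or clear a decision threshold. Later systems delegate the search to a hierarchical planner [Höller *et al.*, 2018; Zhang *et al.*, 2026]. It is natural to ask whether any such method can be both accurate and fast when the observed agent really follows the library.

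Earlier complexity analyses do not settle this question. Recognition and verification with partially ordered rules are NP-hard [Vilain, 1990; Behnke *et al.*, 2015]. So are membership in the shuffle of two context-free languages [Ogden *et al.*, 1978; Berglund *et al.*, 2013] and exact inference in interleaved hidden Markov models [Landwehr, 2008]. These reductions choose the observation sequence, which the agent might almost never produce. Average-case hardness is known for other inference tasks, such as posterior sampling with diffusion models [Gupta *et al.*, 2024], where the model itself can evaluate a circuit. Interleaved plans have no evident way of doing so. They share no state or random choices, and a random scheduler decides which of them acts next.

In this paper, we show that random interleaving is nevertheless powerful enough. All results concern non-recursive libraries, with plan length counted in the size of the input.

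- **Two plans are complete** (Theorem 2). An efficient estimator for two totally ordered plans over two actions yields one for all libraries. It exists exactly when formulas can be inverted efficiently on random inputs. This equivalence is unconditional.
- **Two plans can hide the goal** (Theorem 3). If one-way functions exist in NC¹, there are two-plan libraries on which the Bayesian observer is almost always right and every efficient observer is close to chance.
- **Bounds are harder than estimates** (Theorems 1 and 4). For totally ordered libraries of bounded depth, with at most two goals pursued on average, fixed accuracy takes polynomial time. Under the same cryptographic assumption, polynomial-time sound bounds on such libraries can remain essentially $[0,1]$ when the agent executes a single plan.

The main technical step shows that a random interleaving can reveal the bitwise sum of strings chosen by the plans, and almost nothing else. We combine it with the additive encodings of Halevi *et al.* [2023] and Bitansky *et al.* [2025], and then fold any number of summands into two plans.

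The next section defines the model, and Section 3 treats the tractable cases. Section 4 gives the construction, which we apply to estimates in Section 5 and to bounds in Section 6.

## 2 Plan Library

We use the model of [Geib and Goldman, 2009; Kabanza *et al.*, 2013], without parameters or preconditions.

### 2.1 Syntax

**Definition 1.** *A plan library $L=\langle A,G,I,R\rangle$ consists of finite sets of actions $A$, goals $G$, intendable goals $I\subseteq G$, and rules $g\to[\beta,C]$. Here $g\in G$, $\beta$ is a nonempty string over $A\cup G$, and $C$ is an acyclic set of precedence constraints between positions of $\beta$.*

All our libraries are *non-recursive*: no goal occurs below itself in a derivation tree. The *depth* is the largest number of rule applications on a path of such a tree. A library is *totally ordered* if every $C$ orders $\beta$ as written, in which case we write $g\to\beta$.

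For convenience, a rule may be listed several times. Giving each copy its own intermediate goal removes the repetitions and at most doubles the depth.

### 2.2 Interpretation

The agent first commits to a multiset of intendable goals. In the default, *geometric* model, it takes $j$ instances of $g$ with probability $P(g)^j(1-P(g))$, independently for each $g$. In an *explicit* model, the possible multisets are listed with their probabilities.

Each instance is then expanded into a plan by independent, uniform choices of rules. A constraint between two symbols applies to all actions derived from them. Finally, the agent repeatedly executes a uniformly chosen member of the *pending set*, the multiset of unexecuted actions whose predecessors have all been executed.

The observation $\sigma$ consists of the first $n$ actions, or all of them if there are fewer. We write $P(g\mid\sigma)$ for the posterior probability that the agent committed to at least one instance of $g$.

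An *instance* consists of a library, a commitment model and the horizon $n$. Its size $N$ is the sum of its description length, $n$, the length of the longest plan, and the expected number of goal instances.

**Definition 2.** *An estimator is a randomized algorithm that receives an instance, $g$ and $\sigma$, and returns $\hat p\in[0,1]$. It has accuracy $\varepsilon$ if*
$$\mathbb E\,|\hat p-P(g\mid\sigma)|\le\varepsilon$$
*when $\sigma$ is generated by the instance. It is efficient on a class of instances if, given any $\varepsilon$, it attains that accuracy on each of them in time polynomial in $N$ and $1/\varepsilon$.*

*A sound bounder returns an interval containing $P(g\mid\sigma)$ for every $\sigma$ of positive probability.*

An algorithm that is fast only on most observations can be interrupted on the others, returning $0$ or $[0,1]$. Our lower bounds therefore cover such algorithms too.

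A *two-plan instance* is totally ordered and has $A=\{0,1\}$ and $I=\{g_0,g_1,h\}$. The agent commits to $\{g_b,h\}$ for a uniform bit $b$.

Two random variables are *$\eta$-close* if their total variation distance is at most $\eta$. A map between bit strings is *local* if each output bit depends on at most $c$ input bits, for a fixed constant $c$.

## 3 Estimating Goal Probabilities in Shallow Libraries

With one totally ordered plan, the posterior is obtained from prefix probabilities of a stochastic context-free grammar. These take polynomial time at any depth [Stolcke, 1995]. Several plans can also be handled if they are shallow and few. The argument is standard, and we include it as the baseline for the later sections.

**Theorem 1.** *Consider totally ordered libraries of depth $d$ under the geometric model, with at most two goal instances in expectation. In time $N^{O(d\log(2/\varepsilon))}$ one can compute estimates that, with probability at least $1-\varepsilon$, are within $\varepsilon$ of the posterior for all goals and after every observation.*

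*Proof.* Let $K$ be the number of goal instances and $\mu_g=P(g)/(1-P(g))$. Since $\sum_g\mu_g\le2$,
$$\mathbb E\,(5/4)^K=\prod_g(1-\mu_g/4)^{-1}\le2 .$$
Hence $P(K>k)\le\varepsilon^2$ for some $k=O(\log(2/\varepsilon))$.

The state of one plan consists of its goal and the rules and positions on the path to its pending action, if it has one. Given $K\le k$, the observations thus come from a hidden Markov model with $N^{O(dk)}$ states. The forward algorithm computes $P(g\mid\sigma,K\le k)$, which differs from $P(g\mid\sigma)$ by at most $P(K>k\mid\sigma)$.

As observations arrive, this last quantity is a nonnegative martingale with mean at most $\varepsilon^2$. By Doob's inequality, it ever exceeds $\varepsilon$ with probability at most $\varepsilon$. ∎

## 4 Computing with Interleaved Plans

A *script* is a totally ordered library over $\{0,1\}$ with one intendable goal, all of whose plans have the same length. We identify it with the random string it generates. Different scripts, and different uses of one script, are independent. The *sum* $\oplus$ of strings is taken bitwise modulo 2.

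A *substitution* replaces each bit of a string by a script depending on that bit. Applying a substitution of constant depth to a script adds a constant to its depth.

### 4.1 Interleaving as Addition

Anonymous messages can be used to add numbers privately [Ishai *et al.*, 2006]. Interleaving provides less anonymity, because it preserves the order of each plan, and because plans drift apart and so change their behaviour at different times. We overcome this by spreading each bit as a faint bias over a long run of actions. The bias can be measured over the whole run, but not over the short periods in which the plans are out of step.

**Lemma 1.** *Given $k$, $W$ and $\eta$, one can construct in time polynomial in $k$, $W$ and $1/\eta$ three substitutions of constant depth, called plain, masked and $\mathrm{Sim}$, and a polynomial-time function $\mathrm{Dec}$. The first two replace a bit by $T$ actions, and $\mathrm{Sim}$ replaces it by $kT$ actions, for some $T$.*

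*Let $w_1,\dots,w_k\in\{0,1\}^W$ have sum $y$. Apply the plain or the masked substitution to each, and let $\sigma$ be the complete interleaving of the resulting plans. Then:*

*(a) each of $\mathrm{Dec}(\sigma)$ and $\mathrm{Dec}(\mathrm{Sim}(y))$ equals $y$ with probability at least $1-\eta$;*

*(b) if exactly one plan is masked, $\sigma$ is $\eta$-close to $\mathrm{Sim}(y)$.*

*Proof.* Put $M=\lceil kW/\eta\rceil$. Let $Q\ge8M$ be an even integer, chosen below, and set $T=Q^3$ and $n=kWT$.

A *slot of level* $\lambda\in\{0,\dots,2M-1\}$ consists of $T$ independent actions, each equal to 1 with probability $1/2+\lambda/Q\le3/4$. One such action is a uniform choice among $Q$ rules. The plain substitution replaces a bit $a$ by a slot of level $a$. The masked one uses level $a+2u$, where $u$ is uniform in $\{0,\dots,M-1\}$.

Fix all the levels, and let $S_i$ be the integer sum of the levels of the $i$th slots. Let $\Pi$ be the law of $W$ consecutive blocks of $kT$ independent bits, where the bits of block $i$ have mean
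$$q_i=\frac12+\frac{S_i}{kQ}.$$
We first show that $\sigma$ is close to $\Pi$.

Suppose that $t=(i-1)kT+x$ actions have been executed, with $0\le x<kT$. Call $t$ *aligned* if the pending action of every plan belongs to its $i$th slot. Condition on the past actions and on which plans produced them. If $t$ is aligned, the next action has mean exactly $q_i$. Otherwise its mean is within $2M/Q$ of $q_i$.

The Kullback–Leibler divergence between bits of means $p$ and $q$ is at most $(p-q)^2/(q(1-q))$, and $q_i(1-q_i)\ge3/16$. The chain rule and the convexity of divergence give
$$D_{\mathrm{KL}}(\sigma\,\|\,\Pi)\le\frac{22M^2}{Q^2}\sum_{t=0}^{n-1}P(t\text{ is not aligned}).\tag{1}$$

Generate the schedule from independent uniform draws in $\{1,\dots,k\}$, skipping finished plans. Among the first $t$ draws, the count of each plan has mean $t/k$ and variance at most $n/k$. If all counts differ from $t/k$ by less than $\min(x,kT-x)/k$, then no draw has been skipped and $t$ is aligned. By Chebyshev's inequality, for $x>0$,
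$$P(t\text{ is not aligned})\le\frac{nk^2}{\min(x,kT-x)^2}.$$
Each block therefore contributes at most
$$1+2\int_0^\infty\min(1,nk^2/x^2)\,dx=1+4k\sqrt n\le5k\sqrt n$$
to the sum in (1). It follows that
$$D_{\mathrm{KL}}(\sigma\,\|\,\Pi)\le110\,M^2(kW)^{3/2}Q^{-1/2}.\tag{2}$$

For each block with empirical mean $\bar q$, the function $\mathrm{Dec}$ rounds $kQ(\bar q-1/2)$ to the nearest integer and outputs its parity. Under $\Pi$, Hoeffding's inequality shows that all the rounded values equal the $S_i$, except with probability $2We^{-Q/(2k)}$.

Choose a polynomially large $Q$ for which this probability is at most $\eta/2$ and the bound (2) is at most $\eta^2/2$. By Pinsker's inequality, $\sigma$ is $\eta/2$-close to $\Pi$. Since $S_i\equiv y_i\pmod2$, the first claim of (a) follows.

The substitution $\mathrm{Sim}$ draws $u$ as above and replaces $y_i$ by $kT$ independent actions of mean $1/2+(y_i+2u)/(kQ)$. The same use of Hoeffding's inequality proves the second claim of (a).

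If exactly one plan is masked, then $S_i=y_i+2(u_i+e_i)$, where the $u_i$ are independent and uniform and each $e_i\in[0,k/2]$ is an integer fixed by the strings $w_j$. Removing the shifts $e_i$ changes the distribution by at most $Wk/(2M)\le\eta/2$. This proves (b). ∎

### 4.2 From Sums to Local Maps

Bitansky *et al.* [2025] proved that a sum of independently encoded inputs can reveal any function of those inputs and statistically nothing more. The next lemma is a version of their theorem, and the device of writing either zeros or random bits is from [Halevi *et al.*, 2023]. We give a proof because our encoders must be scripts of constant depth. It uses the following result.

**Fact 1** [Feige *et al.*, 1994; Ishai and Kushilevitz, 1997]. *For every nonconstant $\psi:\{0,1\}^c\to\{0,1\}$ there are labels $\Lambda_{i,0},\Lambda_{i,1}$, $i\le c$, which are strings of a common length determined by a uniform element of a finite set, with the following property. The law of $(\Lambda_{1,x_1},\dots,\Lambda_{c,x_c})$ depends only on $\psi(x)$, and the two possible laws have disjoint supports.*

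**Lemma 2.** *Given a local map $\varphi:\{0,1\}^\ell\to\{0,1\}^m$ and $\eta$, one can construct in time polynomial in $\ell$, $m$ and $1/\eta$ constant-depth scripts $V_{i,b}$, $U_j$ and $\mathrm{Enc}_j(b)$, for $i\le\ell$, $j\le m$ and $b\in\{0,1\}$, as follows. Write $\mathrm{Enc}(y)$ for the concatenation of the $\mathrm{Enc}_j(y_j)$. For every $x$, the sum*
$$V_{1,x_1}\oplus\dots\oplus V_{\ell,x_\ell}\oplus U_1\oplus\dots\oplus U_m$$
*is $\eta$-close to $\mathrm{Enc}(\varphi(x))$. Every $y$ can be recovered from $\mathrm{Enc}(y)$ in polynomial time with probability at least $1-\eta$.*

*Proof.* We first describe a gadget in which a sender holds bits $a_0,a_1$, a selector holds a bit $s$, and the sum reveals only $a_s$. It consists of $2t$ fields of $t$ bits, indexed by $(i,e)\in\{1,\dots,t\}\times\{0,1\}$.

- The sender draws uniform bits $\rho_1,\dots,\rho_t$ subject to having sum $a_0$. It fills field $(i,e)$ with zeros if $\rho_i\oplus e(a_0\oplus a_1)=1$, and with fresh random bits otherwise.
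- The selector draws uniform bits $s_1,\dots,s_t$ subject to having sum $s$. It fills field $(i,e)$ with zeros if $e=s_i$, and with fresh random bits otherwise.

Put $o_i=\rho_i\oplus s_i(a_0\oplus a_1)$. In the sum of the two strings, the fields $(i,s_i)$ with $o_i=1$ are zero, and all other fields are independent and uniform. The vector $o$ is uniform among vectors of parity $a_s$ and is independent of the $s_i$. Unless $o$ is all ones, the bits $s_i$ with $o_i=1$ form a proper subset of the $s_i$, and so are independent and uniform.

The sum is therefore $2^{1-t}$-close to an *ideal gadget* for $a_s$. The ideal gadget draws $o$ of that parity, draws all the $s_i$ independently and uniformly, and fills the fields as just described. The number of its all-zero fields has parity $a_s$, except with probability $2t\,2^{-t}$.

The sender, the selector and the ideal gadget each choose uniformly among at most $4^t$ patterns of zeros and random bits. They are thus scripts of constant depth and size $2^{O(t)}$.

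Now give each output bit $j$ its own segment of positions, with one gadget for each label position and each input on which that output depends. The script $U_j$ draws the labels of Fact 1 and acts as sender in all these gadgets, holding the corresponding bits of $\Lambda_{i,0}$ and $\Lambda_{i,1}$. The script $V_{i,b}$ acts as selector, with $s=b$, in all gadgets belonging to input $i$. Every script writes zeros elsewhere.

The script $\mathrm{Enc}_j(b)$ draws the selected labels from their law for output $b$ and writes an ideal gadget for each of their bits. A constant output is simply written in the clear by $U_j$, with $\mathrm{Enc}_j(b)=b$. There are $O(m)$ gadgets, so a suitable $t=O(\log(2m/\eta))$ gives both claims. ∎

### 4.3 From Many Plans to Two

Two plans can take turns writing the summands, each hiding its contribution under a mask that it repeats in the following round. The masks cancel as in [Chaum, 1988]. They are repeated in reverse, as in classical constructions with two pushdown stores [Baker and Book, 1974].

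Write $\overline v$ for the reversal of $v$. Let $\mathrm{Split}(y)$ list $J$ strings drawn uniformly subject to having sum $y$, with every second string reversed.

**Lemma 3.** *Let $v_1,\dots,v_J$ be scripts of constant depth and length $W$, with $J$ even. One can construct in polynomial time scripts $X$ and $Y$ such that $X\oplus Y$ has the law of $\mathrm{Split}(v_1\oplus\dots\oplus v_J)$. The script $Y$ does not depend on $v_1$.*

*Proof.* For a script $v$, let $[v]$ be the concatenation $(v\oplus r)\,\overline r$, with $r$ uniform. We claim that $[v]$ is a script of polynomial size.

Introduce a goal $\langle\gamma\rangle$ for every nonempty string $\gamma$ of symbols that can remain to be processed in a leftmost derivation of $v$. Such a string is determined by one path of rules and positions, so there are polynomially many. Use the rules
$$\langle g\gamma\rangle\to\langle\beta\gamma\rangle\quad\text{for each rule }g\to\beta,$$
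$$\langle a\gamma\rangle\to(a\oplus\rho)\ \langle\gamma\rangle\ \rho\quad\text{for an action }a\text{ and }\rho\in\{0,1\},$$
omitting $\langle\gamma\rangle$ when $\gamma$ is empty. These rules are non-recursive and generate $[v]$. Reversing all right-hand sides gives a script for $\overline v$. Now set
$$X=[v_1]\,[v_3]\cdots[v_{J-1}],\qquad Y=0^W\,[\overline{v_2}]\,[\overline{v_4}]\cdots[\overline{v_{J-2}}]\ \overline{v_J}.$$

After the even blocks are reversed, the $j$th block of $X\oplus Y$ is $v_j\oplus r_{j-1}\oplus r_j$. Here $r_0=r_J=0$, and the other $r_j$ are independent and uniform. Given the $v_j$, the first $J-1$ blocks are therefore uniform, and the sum of all the blocks is $v_1\oplus\dots\oplus v_J$. ∎

We can now assemble the pieces. From here on, $d_0$ denotes a sufficiently large absolute constant.

**Lemma 4.** *Given a local map $\varphi$ and $\eta$, one can construct, in time polynomial in the size of $\varphi$ and $1/\eta$, a two-plan instance, a randomized map $\mathrm{Write}$ and a function $\mathrm{Read}$. Both maps run in polynomial time, and:*

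*(a) $\mathrm{Read}(\mathrm{Write}(y))=y$ with probability at least $1-\eta$, for every $y$;*

*(b) under goal $g_b$, the observation is $\eta$-close to $\mathrm{Write}(\varphi(b,x_2,\dots,x_\ell))$, where $x_2,\dots,x_\ell$ are uniform.*

*The same holds with a totally ordered library of depth at most $d_0$ if the companion goal $h$ is replaced by polynomially many companions.*

*Proof.* Use Lemmas 1 and 2 with error $\eta/2$. Take as summands $v_1=V_{1,b}$, a uniform choice between $V_{i,0}$ and $V_{i,1}$ for each $i\ge2$, and the $U_j$. Add a zero script if their number is odd.

Lemma 3 gives scripts $X_b$ and $Y$. Prefix the bit 1 to $X_b$ and the bit 0 to $Y$; these bits will be used in Corollary 1. Let $g_b$ generate the masked version of $1X_b$, and let $h$ generate the plain version of $0Y$. The horizon is the total length of the two plans. Put
$$\mathrm{Write}(y)=\mathrm{Sim}\bigl(1\,\mathrm{Split}(\mathrm{Enc}(y))\bigr).$$
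The function $\mathrm{Read}$ applies $\mathrm{Dec}$, drops the first bit, undoes $\mathrm{Split}$, and decodes $\mathrm{Enc}$. Both claims follow from the three lemmas.

For the last assertion, omit Lemma 3. Make each summand a separate goal, mask only the first, and take $\mathrm{Write}(y)=\mathrm{Sim}(\mathrm{Enc}(y))$. ∎

## 5 Recognizing Two Interleaved Plans

Lemma 4 turns local maps into plan libraries. To obtain an equivalence, we also need to go the other way. We do so through nondeterministic branching programs, the nonuniform counterpart of the class NL. A map is *given by* formulas or programs if there is one for each output bit.

**Lemma 5.** *Given any instance and $\delta$, one can construct in time polynomial in $N$ and $1/\delta$ nondeterministic branching programs for a map $r\mapsto\sigma(r)$, and a polynomial-time function $\mathrm{goals}(r)$. For a uniform string $r$, the pair $(\mathrm{goals}(r),\sigma(r))$ is $\delta$-close to the agent's goals and observation.*

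*Proof.* We describe a computation on $r$ that uses precomputed probability tables, rounded to polynomially many bits. Each approximation below costs $O(\delta)$, and rescaling $\delta$ gives the claim.

By Markov's inequality, we may ignore commitments to more than $N/\delta$ goal instances. The goals are drawn from tables, and each instance receives its own part of $r$.

To draw a derivation tree, make the rules binary using auxiliary symbols that record the original rule and position. By dynamic programming, tabulate the law of the number of leaves below each symbol. Also tabulate, for each symbol and number of leaves, the conditional law of the rule used and of the division of the leaves between its children.

Number the leaves in written order, and name a node by its symbol and its interval of leaves. Distinct nodes have distinct names, because the library is non-recursive and has no empty rules. Draw the length of the plan, and assign to every possible name an independent draw from its table. Following these draws from the root yields a tree with the correct law. By walking down from the root, logarithmic space suffices to find the action at a leaf and to test whether a rule constrains one leaf to precede another.

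To draw the interleaving, give each leaf an independent exponential duration of mean 1, which starts when all its predecessors have finished. By memorylessness, the next leaf to finish is always uniform in the pending set. The finishing time of a leaf is the weight of the heaviest precedence path ending there.

Let $\nu=N^2/\delta$, which bounds the number of leaves. Each gap between consecutive finishing times is conditionally exponential with rate at most $\nu$. Except with probability $\delta$, all gaps thus exceed $\delta/\nu^2$. In that case, rounding the durations down to multiples of $\delta/\nu^3$ preserves the order. We may also cap the durations at $\nu/\delta$.

The weights are now polynomially bounded integers after scaling, so heaviest paths can be computed in logarithmic space with an NL oracle. So can the rank of each leaf, and hence each bit of $\sigma$. Since NL is closed under logarithmic-space Turing reductions [Immerman, 1988; Szelepcsényi, 1988], each bit is computed in NL. The configuration graphs, with the tables fixed, are the required programs. ∎

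A *preimage sampler* for a class of maps receives a map $f$, a tolerance $\delta$, and $y=f(x)$ for a uniform $x$. In time polynomial in the size of $f$ and $1/\delta$, it returns $x'$ such that $(x',y)$ is $\delta$-close to $(x,y)$. An *inverter* need only find some preimage of $y$, in polynomial time and with probability at least $1/2$. We use two known reductions. Both are uniform, so they apply when the map is part of the input.

**Fact 2** [Ishai and Kushilevitz, 2000; Applebaum *et al.*, 2006]. *From a map $f$ given by formulas or nondeterministic branching programs, and from $\delta$, one can construct in polynomial time a local map $\hat f(x,\rho)$ with a polynomial-time simulator and decoder. For every $x$ and uniform $\rho$, the simulator's output on $f(x)$ is $\delta$-close to $\hat f(x,\rho)$, and the decoder recovers $f(x)$ from $\hat f(x,\rho)$ with probability at least $1-\delta$.*

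**Fact 3** [Impagliazzo and Luby, 1989]. *An inverter for maps given by formulas yields a preimage sampler for them.*

The reduction behind Fact 3 uses hashing and independent copies, so it stays within formulas of polynomial size [Applebaum *et al.*, 2006].

**Theorem 2.** *For non-recursive libraries, with size measured as in Section 2.2, the following are equivalent.*

*(a) There is an efficient estimator for two-plan instances.*

*(b) There is an efficient estimator for totally ordered libraries of depth at most $d_0$ over two actions, with explicit commitment models.*

*(c) There is an efficient estimator for all instances.*

*(d) There is an inverter for maps given by formulas.*

*Proof.* Let (S) be the statement that local maps have a preimage sampler. Clearly (c) implies (a) and (b), and (d) implies (S) by Fact 3. We show that each of (a) and (b) implies (S), and that (S) implies (c) and (d).

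We need one identity. If a bit $b$ has posterior mean $p(\sigma)$, then for every function $\pi$ with values in $[0,1]$,
$$\mathbb E\,|p(\sigma)-\pi(\sigma)|=\max_s\ \mathbb E\bigl[s(\sigma)(b-\pi(\sigma))\bigr],\tag{3}$$
where $s$ ranges over functions with values $\pm1$. Replacing $(b,\sigma)$ by an $\eta$-close pair changes the right-hand side by at most $2\eta$.

*From (a) or (b) to (S).* Let $f$ be a local map on $\ell$ bits. Fix $i$, and put
$$Z=(f(x),x_1,\dots,x_{i-1}),\qquad\pi_i(z)=P(x_i=1\mid Z=z),$$
with $\pi_i=0$ outside the support of $Z$. Apply Lemma 4 to the local map $x\mapsto Z$, with $x_i$ as the goal bit.

The pair $(b,\sigma)$ is $\eta$-close to $(x_i,\mathrm{Write}(Z))$. Moreover, $\mathbb E[s(\mathrm{Write}(Z))(x_i-\pi_i(Z))]=0$ for every $s$, because $\mathrm{Write}$ uses independent coins. Identity (3) and Lemma 4(a) give
$$\mathbb E\,|P(g_1\mid\sigma)-\pi_i(\mathrm{Read}(\sigma))|\le3\eta .$$
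Using both parts of Lemma 4 once more, an estimator of accuracy $\varepsilon$ satisfies
$$\mathbb E\,|\hat p(\mathrm{Write}(Z))-\pi_i(Z)|\le\varepsilon+5\eta .$$

Given $f(x)$, draw $x'_1,\dots,x'_\ell$ in turn from these estimates. Couple this procedure with the one that uses the exact values $\pi_i$. The probability that they first disagree at step $i$ is at most $\varepsilon+5\eta$. Taking $\varepsilon=\eta=\delta/(6\ell)$ proves (S).

*From (S) to (d).* Let $f$ be given by formulas or nondeterministic branching programs. Given $y=f(x)$, run the simulator of Fact 2, sample a preimage $(x',\rho')$ of its output under $\hat f$, and return $x'$.

Suppose first that the sampler received the real encoding $z=\hat f(x,\rho)$. Then $(x',z)$ would be $\delta$-close to $(x,z)$. Applying the decoder, $(x',y)$ would be $3\delta$-close to $(x,y)$. Using the simulator costs one further $\delta$. Thus all these maps have a preimage sampler, which implies (d).

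*From (S) to (c).* Apply this sampler to the map of Lemma 5. Let $\pi(\sigma)$ be the probability that its output $r'$ satisfies $g\in\mathrm{goals}(r')$. The pair formed by the indicator of this event and $\sigma(r)$ has posterior mean exactly $\pi$. It is $2\delta$-close to the pair formed by the true indicator of $g$ and the true observation. By (3),
$$\mathbb E\,|P(g\mid\sigma)-\pi(\sigma)|\le4\delta .$$
Averaging $\lceil\delta^{-2}\rceil$ independent runs estimates $\pi(\sigma)$ with expected error at most $\delta$. Take $\delta=\varepsilon/5$. ∎

Partial orders, further actions and further goals therefore add no difficulty beyond a polynomial. The failure of (d) is known as the existence of *auxiliary-input* one-way functions in NC¹, so an assumption of this kind is necessary for ruling out efficient estimators.

For the remaining results we make the ordinary, somewhat stronger assumption that *one-way functions exist in NC¹*. This means that some polynomial-time constructible family of maps given by formulas cannot be inverted with non-negligible probability in randomized polynomial time. The usual average-case hardness of factoring suffices.

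**Fact 4** [Haitner *et al.*, 2013; Applebaum *et al.*, 2006]. *If one-way functions exist in NC¹, there is a polynomial-time constructible family of local maps $\Gamma:\{0,1\}^\kappa\to\{0,1\}^{\kappa+1}$ whose output on a uniform seed cannot be distinguished from uniform, with non-negligible advantage, in randomized polynomial time.*

Write $\Gamma^H$ for $H$ copies of $\Gamma$ on independent seeds. Its range has density at most $2^{-H}$. For polynomial $H$, its output remains pseudorandom by the hybrid argument.

**Theorem 3.** *Assume that one-way functions exist in NC¹, and fix $\alpha>0$. There are two-plan instances, constructible in time polynomial in $\kappa$, on which the most probable goal is correct with probability at least $1-\kappa^{-\alpha}$, while every randomized polynomial-time algorithm names the correct goal with probability at most $1/2+\kappa^{-\alpha}$, for all large $\kappa$.*

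*Proof.* Apply Lemma 4, with $\eta=\kappa^{-\alpha}/4$, to the local map
$$\varphi(b,x,u)=\Gamma^\kappa(x)\oplus b\,u .$$
Its output is pseudorandom when $b=0$ and uniform when $b=1$.

Answering $g_0$ exactly when $\mathrm{Read}(\sigma)$ lies in the range of $\Gamma^\kappa$ errs with probability at most $2\eta+2^{-\kappa}$. The Bayes decision is at least as good.

An efficient algorithm with success probability above $1/2+\kappa^{-\alpha}$, applied to $\mathrm{Write}(y)$, would tell pseudorandom $y$ from uniform $y$ with probability above $1/2+\kappa^{-\alpha}-\eta$. By Fact 4, this cannot happen for infinitely many $\kappa$. ∎

The difficulty comes entirely from interleaving. The companion plan and the schedule are independent of the goal, so the first plan seen alone is at least as informative as $\sigma$. Its posterior can be computed in polynomial time.

These conclusions carry over to the default commitment model. In particular, under the same assumption, the depth restriction in Theorem 1 cannot be removed.

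**Corollary 1.** *Consider totally ordered libraries with two actions and three intendable goals, under the geometric model with at most one goal instance in expectation. An efficient estimator for this class exists if and only if the statements of Theorem 2 hold. If one-way functions exist in NC¹, no polynomial-time estimator has accuracy $10^{-5}$ on it.*

*Proof.* In a two-plan library from Lemma 4, give each of the three goals prior $q\le1/10$. Let $B$ be the event that the commitment is $\{g_0,h\}$ or $\{g_1,h\}$. Then $P(B)=2q^2(1-q)^3\ge q^2$, and conditioning on $B$ gives the two-plan instance.

Let $\mathcal T$ be the event that $\sigma$ has full length and that $\mathrm{Dec}(\sigma)$ begins with 1. With fewer than two plans, neither $B$ nor $\mathcal T$ occurs. With exactly two plans, the events agree except with probability $\eta$, by Lemma 1(a). Three or more plans occur with probability at most $10q^3$. Since $\mathcal T$ is determined by $\sigma$,
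$$\mathbb E\bigl[\mathbf 1_B\,P(\neg B\mid\sigma)\bigr]\le P(B\setminus\mathcal T)+P(\mathcal T\setminus B)\le\eta+10q^3 .$$

Also, $|P(g_1\mid\sigma)-P(g_1\mid\sigma,B)|\le P(\neg B\mid\sigma)$. An estimator of accuracy $\varepsilon$ under the geometric model thus has accuracy $(\varepsilon+\eta)/q^2+10q$ on the two-plan instance.

This can be made as small as any inverse polynomial, which is all that the proof of (S) requires. The converse follows from Theorem 2(c). Finally, $q=1/100$ and $\varepsilon=10^{-5}$ give accuracy $1/5+o(1)$ on the instances of Theorem 3. Answering $g_1$ with probability $\hat p$ would then be correct with probability $4/5-o(1)$, a contradiction. ∎

## 6 Bounding Goal Probabilities

We return to the shallow libraries of Theorem 1. That algorithm discards hypotheses with many goals, because they rarely matter. A sound bounder must establish that they do not matter for the sequence actually observed. We show that this can be infeasible.

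The proof turns a sound bounder into a test for pseudorandomness, in the spirit of [Razborov and Rudich, 1997]. It uses a random shift as in [Naor, 1991].

**Theorem 4.** *Assume that one-way functions exist in NC¹. Given $\kappa$ and a power of two $q\in[2^{-\kappa},1/2]$, one can sample in time polynomial in $\kappa$ a totally ordered library of depth at most $d_0$, and a horizon, as follows. There are two actions and two intendable goals $f$ and $g$, with geometric priors $P(f)=1/2$ and $P(g)=q$.*

*Let $D$ be the event that the agent pursues one instance of $f$ and nothing else. Then $P(D)\ge1/8$ and:*

*(a) the mean of $P(g\mid\sigma)$ given $D$ is at most $8q$;*

*(b) given $D$, every polynomial-time sound bounder returns an upper bound of at least $1-2^{-\kappa}$ for $g$, with probability $1-o(1)$ over the library, the observation and its own coins.*

*Proof.* We have $P(D)=(1-q)/4\ge1/8$. Since the unconditional mean of $P(g\mid\sigma)$ is $q$, claim (a) holds whatever the rules are.

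Apply Lemma 2 to the local map $\varphi(x,z)=\Gamma(x)\oplus z$. It has $2\kappa+1$ inputs and $\kappa+1$ outputs, and therefore $k=3\kappa+2$ summands, regardless of the error parameter. Put
$$H=(\kappa+2)k+2\kappa+2,$$
and take the error parameter to be $1/(\kappa H)$. Draw uniform strings $z=(z^1,\dots,z^H)$, each of $\kappa+1$ bits. This is the only randomness in the library.

Form $k$ scripts, one for each summand, each consisting of $H$ consecutive rounds. The script for a seed bit chooses that bit afresh in every round. The script for a bit of the shift uses the corresponding bit of $z^j$ in round $j$. The script for an output runs its $U$-script afresh in every round. With $\mathrm{Enc}$ applied round by round, their sum is $1/\kappa$-close to $\mathrm{Enc}(\Gamma^H(x)\oplus z)$ for uniform $x$.

Apply Lemma 1 with error $1/\kappa$, masking the first script only. Let $\mathrm{Write}(y)=\mathrm{Sim}(\mathrm{Enc}(y))$, and let $\mathrm{Read}$ be the corresponding decoder. Neither depends on $z$. The two goals are as follows.

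- The goal $g$ has $k$ rules, one for each of the substituted scripts.
- The goal $f$ generates $\mathrm{Write}(u)$ for uniform $u$. This is a script of constant depth, because $\mathrm{Enc}$ and $\mathrm{Sim}$ treat each bit separately.

The horizon $n$ is the length of a plan for $f$, which equals the total length of $k$ plans for $g$.

Let $F$ be the event that the agent pursues no instance of $f$ and exactly $k$ instances of $g$, all using different rules for $g$. Then
$$P(F)=\frac12(1-q)\,q^k\,\frac{k!}{k^k}\ge\frac14\Bigl(\frac q4\Bigr)^k\ge2^{2\kappa-H}.\tag{4}$$
Given $F$, the observation is $2/\kappa$-close to $\mathrm{Write}(\Gamma^H(x)\oplus z)$. With probability $1-O(1/\kappa)$ it therefore belongs to
$$\mathcal T_z=\{\sigma\in\{0,1\}^n:\ \mathrm{Read}(\sigma)\oplus z\text{ is in the range of }\Gamma^H\}.$$

When $g$ is not pursued, the law of $\sigma$ does not depend on $z$. Any fixed $\sigma$ lies in $\mathcal T_z$ for at most a fraction $2^{-H}$ of the shifts. Hence $\mathbb E_z\,P(\neg g\wedge\sigma\in\mathcal T_z)\le2^{-H}$. Now use
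$$P(\neg g\mid\sigma)\le\frac{P(\neg g\wedge\sigma)}{P(F)\,P(\sigma\mid F)}.\tag{5}$$
Together with (4), this gives
$$\mathbb E_z\sum_{\sigma\in\mathcal T_z}P(\sigma\mid F)\,P(\neg g\mid\sigma)\le\frac{2^{-H}}{P(F)}\le2^{-2\kappa}.$$
By Markov's inequality, given $F$ we have $P(g\mid\sigma)\ge1-2^{-\kappa}$ with probability $1-o(1)$. Soundness forces the upper bound to be at least this large, however rare $F$ may be.

Consider the following polynomial-time test on a string $y$. Draw $z$, build the library, and run the bounder on $\mathrm{Write}(y\oplus z)$. Accept if the upper bound is at least $1-2^{-\kappa}$.

We have just shown that the test accepts $y=\Gamma^H(x)$ with probability $1-o(1)$. By Fact 4, it also accepts uniform $y$ with probability $1-o(1)$. For uniform $y$, the sequence $\mathrm{Write}(y\oplus z)$ is independent of $z$ and has exactly the law of $\sigma$ given $D$. This proves (b). ∎

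For $q=2^{-\kappa}$, the interval returned on almost every execution of $f$ alone contains $[2^{-\kappa/2},\,1-2^{-\kappa}]$. Neither of DOPLAR's stopping criteria can then be met in polynomial time, for any fixed threshold or error in $(0,1)$. This holds however the hypotheses are ordered, merged or pruned, provided that the bounds remain sound. Yet these libraries satisfy the conditions of Theorem 1.

Model counting algorithms usually omit hypotheses containing a goal that has not yet contributed an action. This amounts to conditioning on every goal having acted. Since $F$ implies that condition, inequality (5) and claim (b) also hold under that convention.

## 7 Conclusion

We have characterized when goal probabilities can be estimated efficiently on behaviour generated by a non-recursive library with plans of polynomial length. One totally ordered plan is tractable, and so is a bounded number of such plans of bounded depth. Two deep plans, or many plans of a fixed depth, are already as hard as the general problem, which is equivalent to inverting formulas. If one-way functions exist in NC¹, sound bounds are intractable even in a class where estimates of any fixed accuracy are tractable. For that class, Theorem 1 offers an alternative: intervals that hold throughout the observation with high probability under the model.

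Our libraries are artificial and, although polynomial in size, very large. The results limit the guarantees that a general algorithm can offer, and do not predict its performance on a particular game or domain. We have not determined whether the exponent in Theorem 1 is optimal, or whether the equivalence in Theorem 2 extends to recursive libraries. It also remains to find natural conditions on a library under which sound bounds converge quickly.
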